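\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem*{main}{Main Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cont}{\sqsupseteq}
\newcommand{\cat}{\mathbin{@}}

\title{A Short Proof of NP-Completeness\\ for Bounded String Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Program analysis produces constraints that compare, search, cut and join
strings of bounded length. Jha, Seshia and Limaye stated that satisfiability
is NP-complete even for very small fragments of this theory, and gave five
separate reductions. We replace four of them by one formula, which says that
adjacent vertices of a graph carry incomparable strings. Padding the strings
to a common length turns a solution into a coloring. For every fixed length
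bound of at least two and every fixed alphabet of at least two letters, this
proves NP-completeness of all fragments with negation. One letter suffices
if equality is available. Their negation-free fragments with concatenation
follow from coloring as well, by a standard encoding.
\end{abstract}

\section{Introduction}

To decide whether some input drives a program along a dangerous path, a
verification tool must often solve a conjunction of string constraints. The
strings are stored in buffers, so their lengths are bounded. The constraints
come from library calls that test equality or containment, extract a
substring, or concatenate two strings.

Jha, Seshia and Limaye~\cite{jsl} asked which selections of these operations
make satisfiability hard. Their main result is that every selection with at
least one predicate, other than equality alone, is NP-complete when negation
is allowed. For concatenation together with equality or containment, they
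show that negation is not needed.

This paper gives a short proof of that result, with no larger alphabets or
length bounds. Given a graph, we take one string variable per vertex and
require that neither end of an edge contain the other. We also read
``contains'' as ``starts with'' and as ``equals''. For a length bound of at
least two, and at least two letters in the containment cases, each reading
expresses coloring with a fixed number $k\ge3$ of colors. The formula has no
string constants, auxiliary variables or functions. It therefore serves all
fragments with negation at once.

\section{Related Work}

The closest work is~\cite{jsl}, and we know of no later proof of its full
result. Each of its five reductions from 3-CNF-SAT has two strings per
Boolean variable, consistency constraints, and an auxiliary string per
clause. \emph{Our Theorem~\ref{th-neg} and its corollary replace four of
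these reductions and two corollaries.} The fifth reduction, for
concatenation, was already short, and ours is of similar length. Our proof
also makes two corrections. (The notation is defined in the next section.)
\begin{enumerate}
\item The containment reductions, Theorems~2 and~6 of~\cite{jsl}, are not
sound as written. They require a clause variable $V_c$ to contain the strings
of its three literals, and add $V_c\ne\epsilon$ or $\neg(bbb\cont V_c)$,
respectively. The values $V_c=a$ and $V_c=ab$, respectively, meet these
requirements under every truth assignment. Both statements are nevertheless
true, and are proved below.
\item Equality alone is said in~\cite{jsl} to be decidable in polynomial time
by congruence closure. That method needs an unlimited supply of values. With
a fixed length bound of at least two, this fragment is NP-complete too.
\end{enumerate}

Our ingredients are classical. It is folklore that disequalities over a
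finite domain express coloring; see~\cite{df} for the complexity of equality
logic over bounded domains. Labelings in which no word is a prefix of an
adjacent word are the codes of zero-error source coding with side
information. Their connection with coloring is well known
there~\cite{wit,ao}, and Koulgi et al.~\cite{ktrr} show that designing an
optimal code is NP-hard. \emph{Our contribution is to observe that this
connection holds for substring containment as well, and so settles all the
fragments with negation together.}

Pratt and Tiuryn~\cite{pt} prove hardness of order constraints with constants
over certain fixed posets. Bova, Ganian and
Szeider~\cite[Proposition~2]{bgs} deduce a version with negation in place of
constants. Chen et al.~\cite{chhhl} prove hardness of a single negated
containment, using concatenation and regular constraints. We use none of
these results. Finally, hardness of one-letter word equations is folklore.
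The equations in Theorem~\ref{th-cat} are essentially Karp's reduction from
coloring to exact cover~\cite{karp}.

\section{Theory Definition}

We use the theory of~\cite{jsl}. Fix a finite alphabet $\Sigma$, a letter
$a\in\Sigma$ and a constant $L\ge1$. Each string variable has a length bound
of at most $L$. It ranges over all strings within that bound, including the
empty string $\epsilon$. Our reductions give every variable the bound $L$, so
they also apply when only a global bound is available. The syntax is
\begin{align*}
t &::= c \mid s \mid t[i:j] \mid t\cat t,\\
\beta &::= \mathbf{true}\mid\mathbf{false}\mid\neg\beta\mid t=t
          \mid t\cont t\mid t\cont_i t,\\
\varphi &::= \beta\mid\beta\wedge\varphi,
\end{align*}
where $c$ is a string constant and $s$ is a string variable. The indices
$i,j$ are positive integers, or variables ranging over them.

\medskip\noindent\textbf{String Predicates:}
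Equality has its usual meaning. Containment $x\cont y$ holds if $x=pyq$ for
some strings $p,q$. Containment at position $i$, written $x\cont_i y$, also
requires $|p|=i-1$. Thus $x\cont_1y$ says that $y$ is a prefix of $x$.

\medskip\noindent\textbf{String Functions:}
The term $x\cat y$ is the concatenation of $x$ and $y$. The extraction
$x[i:j]$ consists of letters $i$ through $j$ of $x$ when
$1\le i\le j\le|x|$. Other indices are not treated in~\cite{jsl}; for
definiteness we let them give $\epsilon$.

\section{Complexity Results}

A \emph{fragment with negation} is given by at least one predicate and any
set of functions, together with string constants, negation and conjunction.
It may restrict indices to constants (CONST) or use index variables (VAR).
As in~\cite{jsl}, we name a fragment by its operations:
\begin{enumerate}
\item E, C and T stand for equality, containment, and containment at a
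position.
\item A and X stand for concatenation and extraction.
\end{enumerate}

\begin{main}
For fixed $\Sigma$ and $L$, satisfiability is NP-complete for
\begin{enumerate}
\item[(a)] every fragment with negation that has equality, if $L\ge2$;
\item[(b)] every fragment with negation, if $L\ge2$ and $|\Sigma|\ge2$;
\item[(c)] E+A and C+A without negation, if $L\ge1$.
\end{enumerate}
\end{main}

This includes every hardness statement of~\cite{jsl}. That paper uses strings
of length up to three, over one letter for E+C, E+T-VAR, E+A and C+A, and
over two letters for C, T-CONST, E+T-CONST and E+X-CONST. We prove the upper
bound first, then hardness for (a) and (b) in Section~\ref{s-neg}, and
hardness for (c) in Section~\ref{s-cat}.

\begin{theorem}
Satisfiability for the whole theory is in NP.
\end{theorem}

\begin{proof}
As in~\cite{jsl}, we guess an assignment. In a formula of size $n$, every
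term has a value of length at most $nL$, so all indices from $nL+2$ upward
behave alike. Guess a string within its bound for each string variable, and
a number at most $nL+2$ for each index variable. The formula can then be
evaluated in polynomial time.
\end{proof}

A \emph{$k$-coloring} of a graph $G=(V,E)$ gives each vertex one of $k$
colors so that adjacent vertices get different colors. We use one external
fact: \emph{for each fixed $k\ge3$, deciding whether a graph has a
$k$-coloring is NP-hard}~\cite{gj}. For a reader who prefers to start from
3-CNF-SAT, as~\cite{jsl} does, the appendix supplies that step.

\subsection{Equality, Containment, Containment-at-Position (E, C, T)}
\label{s-neg}

\begin{theorem}\label{th-neg}
Let $L\ge2$. Satisfiability is NP-hard for E. If $|\Sigma|\ge2$, it is also
NP-hard for C and for T-CONST.
\end{theorem}

\begin{proof}
Let $R$ be $=$, $\cont$ or $\cont_1$, according to the fragment. Given a
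graph $G=(V,E)$, take a variable $s_v$ for each vertex and form, in
polynomial time,
\begin{equation}\label{eq-main}
\bigwedge_{uv\in E}\ \neg R(s_u,s_v)\wedge\neg R(s_v,s_u).
\end{equation}
If $R$ is equality, a solution is exactly a coloring of $G$ by the strings of
length at most $L$. Their number is a constant, and is at least $L+1\ge3$.

Otherwise, we show that \eqref{eq-main} is satisfiable if and only if $G$
can be colored by the $|\Sigma|^L\ge4$ strings of length exactly $L$. Such a
coloring is itself a solution, since a string contains no other string of
the same length. Conversely, take a solution and pad each string on the
right with $a$'s to length $L$. If two strings become equal, then one was a
prefix of the other, so $R$ held between them in some order, and their
vertices are not adjacent. Hence the padded strings color $G$.
\end{proof}

For example, with $\Sigma=\{a,b\}$ and $L=2$, padding merges the seven
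possible values into the four colors $\{\epsilon,a,aa\}$, $\{ab\}$,
$\{b,ba\}$ and $\{bb\}$.

\begin{corollary}
Let $L\ge2$. A fragment with negation is NP-hard if it has equality or if
$|\Sigma|\ge2$.
\end{corollary}

\begin{proof}
The fragment has a predicate to which Theorem~\ref{th-neg} applies, and
\eqref{eq-main} uses no other operation. If positions are required to be
variables, write $\cont_i$ for $\cont_1$ and add the conjunct $a\cont_i a$,
which forces $i=1$.
\end{proof}

\subsection{Concatenation without Negation (E+A, C+A)}
\label{s-cat}

\begin{theorem}\label{th-cat}
For every $\Sigma$ and every $L\ge1$, satisfiability for E+A without negation
is NP-hard.
\end{theorem}

\begin{proof}
We reduce from $4$-coloring. For each vertex $v$, and for each edge $uv$ and
color $i\in\{1,2,3,4\}$, write respectively
\[
s_{v,1}\cat s_{v,2}\cat s_{v,3}\cat s_{v,4}=a,
\qquad\qquad
s_{u,i}\cat s_{v,i}\cat p_{uv,i}=a.
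\]
Each equation says that exactly one of its variables is $a$ and the others
are $\epsilon$. In a solution, color $v$ by the unique $i$ with $s_{v,i}=a$.
The edge equations give adjacent vertices different colors. Conversely,
given a coloring, set $s_{v,i}=a$ if $v$ has color $i$, and $p_{uv,i}=a$ if
neither $u$ nor $v$ has color $i$. Setting all other variables to $\epsilon$
gives a solution.
\end{proof}

\begin{corollary}
For every $\Sigma$ and every $L\ge1$, satisfiability for C+A without negation
is NP-hard.
\end{corollary}

\begin{proof}
Following~\cite{jsl}, replace each equation $t=a$ by
$t\cont a\wedge a\cont t$.
\end{proof}

This completes the proof of the Main Theorem. We add two remarks on its
hypotheses.

\begin{remark}
The second letter in (b) is necessary unless $\mathrm{P}=\mathrm{NP}$. Over
one letter, $x\cont y$ means $|x|\ge|y|$, and $x\cont_i y$ means
$|x|\ge|y|+i-1$. A formula of C or T-CONST is then a system of integer
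difference constraints, which a shortest-path algorithm solves in polynomial
time.
\end{remark}

\begin{remark}
The fragments listed after the Main Theorem remain NP-hard, over the
alphabets listed there, if variables range over all of $\Sigma^*$. When
$R$ is $\cont$ or $\cont_1$, the conjuncts $\neg R(s,w)$ for all
$w\in\Sigma^{L+1}$ restore the bound $|s|\le L$. In E+X-CONST, the conjunct
$s=s[1:2]$ leaves exactly $|\Sigma|^2+1$ values for $s$, and these serve as
the colors in \eqref{eq-main}. The proofs in Section~\ref{s-cat} need no
change.
\end{remark}

\section{Conclusion and Future Work}

For bounded strings with $L\ge2$ and at least two letters, any one predicate
is hard under negation, because it can force two strings to have different
colors. Containment and prefix tests reduce to this observation by padding,
and extraction needs no argument of its own. Concatenation needs one only
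when negation is withheld. We have not classified the remaining
negation-free fragments, and a similarly uniform treatment of them would be
of interest.

\appendix
\section{Coloring from 3-CNF-SAT}

For completeness, here is a routine list-coloring proof that $k$-coloring is
NP-hard for each fixed $k\ge4$. We used $k=3$ only for equality with
$|\Sigma|=1$ and $L=2$, a case not needed for the statements of~\cite{jsl}.

Start with a clique whose vertices name the colors $0,\dots,k-1$. Any other
vertex can be confined to a chosen list of colors by joining it to the clique
vertices outside that list. Give each clause a vertex with list $\{1,2,3\}$.
For $j=1,2,3$, join it to a new vertex with list $\{0,j\}$, representing its
$j$th literal. Join any two vertices that represent complementary literals.

Given a satisfying assignment, color the $j$th literal of each clause $0$ if
it is true and $j$ otherwise. Color each clause by the position of one of its
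true literals. This is a $k$-coloring. Conversely, in a $k$-coloring, a clause
colored $j$ has its $j$th literal colored $0$. No two literals colored $0$
are complementary, so all of them can be made true, and this satisfies every
clause.

\end{document}
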